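# A Short Proof of Differential Privacy for the Bounded Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded Gaussian mechanism privatizes a query with values in a box by sampling from a Gaussian that is centered at the true answer and conditioned on the box. Chen and Hale proved that it is $\epsilon$-differentially private whenever its variance parameter satisfies an implicit inequality, and their proof rests on an analysis of the normalizing constant. We give a proof that needs no such analysis. It consists of one algebraic identity, the Cauchy–Schwarz inequality, and one integration, and it covers the univariate and multivariate mechanisms at once. It also proves more: the variance parameter need only be the diameter of the box times the sensitivity, divided by $\epsilon$. As a supplement, we use the same identity to find the exact worst-case privacy level of the mechanism.

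## Introduction

Many statistics computed from sensitive data have a publicly known range, and their privatized versions should stay in that range. Differential privacy [Dwork et al., 2006] is often enforced by adding Laplace or Gaussian noise, but such noise is unbounded. A natural remedy is to condition the noisy answer on being valid. Conditioning introduces a normalizing constant that depends on the sensitive data, so the privacy guarantee has to be proved again.

Chen and Hale [2024] did this for Gaussian noise on an interval and on a box. They bound the ratio of the Gaussian kernels and the ratio of the normalizing constants separately. To control the second ratio, they prove a monotonicity property using the Leibniz rule and the mean value theorem for integrals, solve a constrained maximization problem, and then extend the analysis to several variables. The variance appears on both sides of their condition, and computing it takes eight more lemmas and two bisection algorithms.

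In this paper we show that the normalizing constants never have to be estimated. We draw one output for each of two adjacent databases and then exchange the two outputs. The exchange leaves the normalizing constants unchanged, and it multiplies the joint density by the exponential of an inner product. It follows in a few lines that the mechanism on $[\mathbf a,\mathbf b]$ is $\epsilon$-differentially private for a query of sensitivity $\Delta Q$ if
$$\sigma^2\ge \frac{\|\mathbf b-\mathbf a\|_2\,\Delta Q}{\epsilon}.$$
Every variance allowed by Chen and Hale satisfies this inequality, so both of their main theorems follow. The whole argument is in Section 2 and uses none of their lemmas. Section 3, which is not needed for that argument, finds the exact worst-case privacy level.

The idea of cancelling normalizing constants by comparing two outputs is not ours. It is the *bounded range* analysis of the exponential mechanism [McSherry and Talwar, 2007] due to Durfee and Rogers [2019, Definition 4.2 and Corollary 4.2]. Our Theorem 2.3 can be read as the quadratic-score case of Dong et al. [2020, Proposition 2], although we prove it directly. Our contribution is to observe that this idea replaces the entire analysis of Chen and Hale and improves its conclusion. To our knowledge this has not been pointed out before.

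In related work, Liu [2019, Section 2.7] treated the truncated Gaussian as an exponential mechanism, using the sensitivity of the score rather than its range. In one dimension that route requires twice the variance above, and it does not recover the theorems of Chen and Hale. Holohan et al. [2018] analyzed the bounded Laplace mechanism, and our Theorem 3.3 is a Gaussian counterpart of their Lemma 3.3. Fu et al. [2023] and Hu et al. [2024] studied truncated Gaussians under Rényi differential privacy.

**Notation.** Vectors are written in bold, and $\|\cdot\|_2$ is the Euclidean norm. Throughout, $D=[\mathbf a,\mathbf b]=\prod_{i=1}^m[a_i,b_i]$, where $m\ge1$ and $a_i<b_i$ are finite. Numbered results of cited papers refer to their arXiv versions.

## 1. Preliminaries and Problem Statement

This section recalls the definitions we need and states the two problems we solve.

### 1.1. Differential Privacy Background

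A database is an element of $S^n$, where $S$ is the set of possible records. A query is a map $Q:S^n\to D$.

**Definition 1.1** (Adjacency). For a fixed positive integer $k$, databases $d,d'\in S^n$ are *adjacent* when they disagree in $k$ records. We assume that at least one adjacent pair exists.

**Definition 1.2** ($\ell_2$-Sensitivity). The *sensitivity* $\Delta Q$ of a query $Q$ is the supremum of $\|Q(d)-Q(d')\|_2$ over adjacent $d,d'$.

**Definition 1.3** (Differential Privacy). Let $\epsilon>0$. A randomized map $M$ from $S^n$ to $\mathbb R^m$ is *$\epsilon$-differentially private* if
$$\mathbb P[M(d)\in A]\le e^{\epsilon}\,\mathbb P[M(d')\in A]$$
for all adjacent $d,d'$ and all measurable $A\subseteq\mathbb R^m$.

### 1.2. Problem Statement

**Problem 1.4.** Prove the univariate and multivariate privacy theorems of Chen and Hale without analyzing the normalizing constant of the mechanism.

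**Problem 1.5.** Given $D$, the variance parameter, and a bound on the sensitivity, find the best privacy level that the mechanism guarantees.

Section 2 answers Problem 1.4, and Section 3 answers Problem 1.5.

## 2. Univariate and Multivariate Bounded Gaussian Mechanisms

The following definition is Definition 3.1 of Chen and Hale [2024]. For $m=1$ it is their Definition 2.1.

**Definition 2.1** (Bounded Gaussian Mechanism). Fix $\sigma>0$. For $\mathbf s\in D$, let
$$p_{\mathbf s}(\mathbf x)=C(\mathbf s,\sigma)\exp\left(-\frac{\|\mathbf x-\mathbf s\|_2^2}{2\sigma^2}\right),\qquad \mathbf x\in D,\tag{2.1}$$
where the constant $C(\mathbf s,\sigma)$ makes $p_{\mathbf s}$ integrate to $1$ over $D$. On input $d$, the *bounded Gaussian mechanism* $M_B$ returns a point of $D$ drawn from the density $p_{Q(d)}$.

### 2.1. Preliminary Result

**Lemma 2.2.** *For all $\mathbf s,\mathbf s',\mathbf x,\mathbf y\in D$,*
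$$p_{\mathbf s}(\mathbf x)\,p_{\mathbf s'}(\mathbf y)=\exp\left(\frac{(\mathbf x-\mathbf y)^T(\mathbf s-\mathbf s')}{\sigma^2}\right)p_{\mathbf s'}(\mathbf x)\,p_{\mathbf s}(\mathbf y).\tag{2.2}$$

*Proof.* Both sides contain the factor $C(\mathbf s,\sigma)C(\mathbf s',\sigma)$. The exponents agree because
$$\|\mathbf x-\mathbf s'\|_2^2+\|\mathbf y-\mathbf s\|_2^2-\|\mathbf x-\mathbf s\|_2^2-\|\mathbf y-\mathbf s'\|_2^2=2(\mathbf x-\mathbf y)^T(\mathbf s-\mathbf s').\qquad\square$$

### 2.2. Main Results

**Theorem 2.3.** *Let $\epsilon>0$ and a query $Q:S^n\to D$ be given. The mechanism $M_B$ is $\epsilon$-differentially private if*
$$\sigma^2\ge\frac{\|\mathbf b-\mathbf a\|_2\,\Delta Q}{\epsilon}.\tag{2.3}$$

*Proof.* Let $\mathbf s=Q(d)$ and $\mathbf s'=Q(d')$ for adjacent $d,d'$. By the Cauchy–Schwarz inequality, the exponent in (2.2) is at most $\|\mathbf b-\mathbf a\|_2\Delta Q/\sigma^2\le\epsilon$. Hence
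$$p_{\mathbf s}(\mathbf x)\,p_{\mathbf s'}(\mathbf y)\le e^{\epsilon}\,p_{\mathbf s'}(\mathbf x)\,p_{\mathbf s}(\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y\in D.$$
Given a measurable set $A$, integrate over $\mathbf x\in A\cap D$ and $\mathbf y\in D$. Both integrals in $\mathbf y$ equal $1$, which leaves $\mathbb P[M_B(d)\in A]\le e^\epsilon\,\mathbb P[M_B(d')\in A]$. $\square$

We now recover the main theorems of Chen and Hale. Their condition is stated in terms of
$$\Delta C(\sigma)=\max_{\mathbf c\in K}\frac{C(\mathbf a,\sigma)}{C(\mathbf a+\mathbf c,\sigma)},\qquad K=\big\{\mathbf c\in[\mathbf 0,\mathbf b-\mathbf a]:\|\mathbf c\|_2\le\Delta Q\big\}.$$
In the multivariate case they denote this quantity by $\Delta C_m(\sigma_m,\mathbf c^*)$.

**Corollary 2.4** (Chen and Hale [2024], Theorems 2.4 and 3.4). *Let $\epsilon>0$ and a query $Q:S^n\to D$ be given. The mechanism $M_B$ is $\epsilon$-differentially private if*
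$$\sigma^2\ge\frac{\left[\|\mathbf b-\mathbf a\|_2+\frac{\Delta Q}{2}\right]\Delta Q}{\epsilon-\ln\Delta C(\sigma)},\tag{2.4}$$
*where the denominator is positive.*

*Proof.* Since $\mathbf 0\in K$, we have $\Delta C(\sigma)\ge1$. The denominator in (2.4) is therefore at most $\epsilon$, so (2.4) implies (2.3). $\square$

This solves Problem 1.4.

**Remark 2.5.** Positivity of the denominator is implicit in the original statements, whose proofs require $\epsilon'=\epsilon-\ln\Delta C(\sigma)>0$. It cannot be dropped. Indeed, let $m=1$, $\Delta Q>0$ and $\epsilon<\ln2$. As $\sigma\to0$ we have $\Delta C(\sigma)\to2$, so the right side of (2.4) becomes negative. Meanwhile the output concentrates at the true answer, so privacy fails.

**Remark 2.6.** For $m=1$, Chen and Hale also express $\Delta C(\sigma)$ as the value of the ratio at $c=\min\{\Delta Q,(b-a)/2\}$. Lemma 3.1 below shows in one line that the ratio is at least $1$ at every point of $K$. Thus Corollary 2.4 also holds with this expression, or with any other feasible point in place of the maximizer.

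### 2.3. Calculating $\sigma$

No zero finding is needed. When $\Delta Q>0$, one can take equality in (2.3), and the resulting variance is strictly smaller than every variance allowed by (2.4). The proof of Theorem 2.3 also applies to any bounded measurable set $D$ of positive volume, with its diameter in place of $\|\mathbf b-\mathbf a\|_2$.

## 3. Exact Privacy Level

In this section we use Lemma 2.2 to determine how far (2.3) is from optimal. Here $\Delta Q$ denotes a prescribed bound on the sensitivity. Since queries take values in $D$, we take $0<\Delta Q\le\|\mathbf b-\mathbf a\|_2$.

### 3.1. Preliminary Results

**Lemma 3.1.** *For all $\mathbf c\in[\mathbf 0,\mathbf b-\mathbf a]$, we have $C(\mathbf a,\sigma)\ge C(\mathbf a+\mathbf c,\sigma)$.*

*Proof.* The constant $C$ is a product over coordinates, so we may take $m=1$. Let $w=b-a$ and $g(t)=e^{-t^2/(2\sigma^2)}$. Since $g$ is even and decreasing on $[0,\infty)$,
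$$\frac1{C(a+c,\sigma)}-\frac1{C(a,\sigma)}=\int_{-c}^{w-c}g(t)\,dt-\int_0^w g(t)\,dt=\int_0^c\big[g(t)-g(t+w-c)\big]dt\ge0.\qquad\square$$

The next lemma is an instance of the classical fact that a monotone likelihood ratio implies stochastic ordering [Lehmann, 1955].

**Lemma 3.2.** *Let $m=1$ and $s\in[a,b]$. If $h$ is continuous and nondecreasing on $[a,b]$, then*
$$\int_a^b h(y)\,p_s(y)\,dy\ge\int_a^b h(y)\,p_a(y)\,dy.$$

*Proof.* See Appendix A. $\square$

### 3.2. Main Result on the Exact Privacy Level

**Theorem 3.3.** *Let*
$$\epsilon^*(\sigma)=\max_{\mathbf c\in K}\left[\frac{\mathbf c^T\left(\mathbf b-\mathbf a-\frac{\mathbf c}{2}\right)}{\sigma^2}-\ln\frac{C(\mathbf a,\sigma)}{C(\mathbf a+\mathbf c,\sigma)}\right].\tag{3.1}$$

1. *The maximum of $\ln\big(p_{\mathbf s}(\mathbf x)/p_{\mathbf s'}(\mathbf x)\big)$ over $\mathbf x,\mathbf s,\mathbf s'\in D$ with $\|\mathbf s-\mathbf s'\|_2\le\Delta Q$ equals $\epsilon^*(\sigma)$.*
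2. *The mechanism $M_B$ is $\epsilon$-differentially private for every query $Q:S^n\to D$ of sensitivity at most $\Delta Q$ if and only if $\epsilon\ge\epsilon^*(\sigma)$.*
3. *For $m=1$, the maximum in (3.1) is attained at $c=\Delta Q$.*

*Proof.* See Appendix B. $\square$

This solves Problem 1.5, and it explains the slack in (2.4). For $m=1$ and $\Delta Q\le(b-a)/2$, condition (2.4) and the exact condition are, respectively,
$$\epsilon\ge\frac{\left[b-a+\frac{\Delta Q}2\right]\Delta Q}{\sigma^2}+\ln\Delta C(\sigma)\qquad\text{and}\qquad\epsilon\ge\frac{\left[b-a-\frac{\Delta Q}2\right]\Delta Q}{\sigma^2}-\ln\Delta C(\sigma).$$
In the worst case, the normalizing constants reduce the privacy loss rather than add to it.

### 3.3. Calculating $\sigma$

**Corollary 3.4.** *For all $\sigma>0$,*
$$\frac{\|\mathbf b-\mathbf a\|_2\,\Delta Q}{2\sigma^2}\le\epsilon^*(\sigma)\le\frac{\left[\|\mathbf b-\mathbf a\|_2-\frac{\Delta Q}{2}\right]\Delta Q}{\sigma^2}.$$

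*Proof.* See Appendix C. $\square$

By the lower bound, (2.3) is within a factor of $2$ of the best variance for this mechanism that depends only on $D$, $\Delta Q$ and $\epsilon$. By the upper bound, the smaller value
$$\sigma^2=\frac{\left[\|\mathbf b-\mathbf a\|_2-\frac{\Delta Q}{2}\right]\Delta Q}{\epsilon}\tag{3.2}$$
also gives $\epsilon$-differential privacy. It is optimal when $\Delta Q=\|\mathbf b-\mathbf a\|_2$, since the two bounds then coincide.

## 4. Numerical Results

We revisit the graph query in Section 4 of Chen and Hale [2024], for which $D=[0,10]\times[1,9]$ and $\Delta Q=2\sqrt5$. Conditions (2.3) and (3.2) give $\sigma^2=\sqrt{3280}/\epsilon$ and $\sigma^2=(\sqrt{3280}-10)/\epsilon$, respectively. Table 1 compares these values with the ones that Chen and Hale computed by bisection. The reduction is about 30–33% for (2.3) and about 42–45% for (3.2).

| $\epsilon$ | Chen and Hale, (2.4) | Theorem 2.3, (2.3) | Corollary 3.4, (3.2) |
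|---|---|---|---|
| 0.1 | 857.5 | 572.8 | 472.8 |
| 0.5 | 170.3 | 114.6 | 94.6 |
| 1.0 | 84.3 | 57.3 | 47.3 |
| 2.0 | 41.5 | 28.7 | 23.7 |
| 3.0 | 27.2 | 19.1 | 15.8 |

*Table 1. Values of $\sigma^2$, the variance before conditioning on $D$. The second column is taken from Table 1 of Chen and Hale. The last two columns are rounded up.*

## 5. Conclusion

This paper derived the privacy of the univariate and multivariate bounded Gaussian mechanisms from a single identity in which the normalizing constants cancel. The argument proves the theorems of Chen and Hale under a less restrictive, closed-form condition, and the same identity gives the exact worst-case privacy level on a box. Theorem 2.3 extends to other bounded domains, but our proof of Theorem 3.3 uses the product structure of the box. Finding the exact level on other domains, such as the simplex, is a natural next step.

## Appendix A. Proof of Lemma 3.2

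Since $p_s$ and $p_a$ each integrate to $1$,
$$2\int_a^b h(y)\big[p_s(y)-p_a(y)\big]dy=\int_a^b\!\!\int_a^b\big[h(x)-h(y)\big]\big[p_s(x)p_a(y)-p_a(x)p_s(y)\big]\,dx\,dy.$$
By Lemma 2.2, the second bracket on the right equals $\big(e^{(x-y)(s-a)/\sigma^2}-1\big)p_a(x)p_s(y)$. Both brackets on the right are therefore nonnegative when $x\ge y$ and nonpositive when $x\le y$. Hence the double integral is nonnegative.

## Appendix B. Proof of Theorem 3.3

First let $m=1$. Take $x,s,s'\in[a,b]$ and set $c=|s-s'|$. Applying the reflection $t\mapsto a+b-t$ to $x$, $s$ and $s'$ changes neither $p_s(x)$ nor $p_{s'}(x)$, so we may assume that $s=s'+c$. Multiplying (2.2) by $e^{(y-x)c/\sigma^2}$ and integrating over $y$ gives
$$\frac{p_{s'}(x)}{p_s(x)}=\int_a^b e^{(y-x)c/\sigma^2}p_{s'}(y)\,dy.\tag{B.1}$$
We now use $x\le b$, then Lemma 3.2, and then (B.1) with $(x,s,s')=(b,a+c,a)$, to obtain
$$\frac{p_{s'}(x)}{p_s(x)}\ge\int_a^b e^{(y-b)c/\sigma^2}p_{s'}(y)\,dy\ge\int_a^b e^{(y-b)c/\sigma^2}p_{a}(y)\,dy=\frac{p_a(b)}{p_{a+c}(b)}.\tag{B.2}$$

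Now let $m$ be arbitrary. Take $\mathbf x,\mathbf s,\mathbf s'\in D$ with $\|\mathbf s-\mathbf s'\|_2\le\Delta Q$, and set $c_i=|s_i-s_i'|$, so that $\mathbf c\in K$. The density (2.1) is a product of univariate densities of the same form. Applying (B.2) in each coordinate gives
$$\ln\frac{p_{\mathbf s}(\mathbf x)}{p_{\mathbf s'}(\mathbf x)}\le\ln\frac{p_{\mathbf a+\mathbf c}(\mathbf b)}{p_{\mathbf a}(\mathbf b)}=\frac{\|\mathbf b-\mathbf a\|_2^2-\|\mathbf b-\mathbf a-\mathbf c\|_2^2}{2\sigma^2}-\ln\frac{C(\mathbf a,\sigma)}{C(\mathbf a+\mathbf c,\sigma)}.$$
The right side is the bracket in (3.1). For every $\mathbf c\in K$, equality holds at $(\mathbf x,\mathbf s,\mathbf s')=(\mathbf b,\mathbf a+\mathbf c,\mathbf a)$. This proves part 1.

If $\epsilon\ge\epsilon^*(\sigma)$, then part 1 gives $p_{Q(d)}\le e^\epsilon p_{Q(d')}$ on $D$ for all adjacent $d,d'$, and privacy follows by integration. Conversely, let $\epsilon<\epsilon^*(\sigma)$, and let $\mathbf c$ attain the maximum in (3.1). Choose adjacent $d,d'$, and let $Q$ equal $\mathbf a+\mathbf c$ at $d$ and $\mathbf a$ at every other database. This query has sensitivity at most $\Delta Q$. By continuity, $p_{\mathbf a+\mathbf c}>e^\epsilon p_{\mathbf a}$ on a neighborhood of $\mathbf b$ in $D$. That neighborhood has positive volume, so it violates Definition 1.3. This proves part 2.

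Finally, for $m=1$ the bracket in (3.1) is the negative logarithm of the last integral in (B.2). That integral is nonincreasing in $c$ because $y\le b$. Since $K=[0,\Delta Q]$, part 3 follows.

## Appendix C. Proof of Corollary 3.4

Let $\mathbf w=\mathbf b-\mathbf a$. For the upper bound, Lemma 3.1 shows that the logarithm subtracted in (3.1) is nonnegative. Moreover, for $\mathbf c\in K$,
$$\mathbf c^T\left(\mathbf w-\frac{\mathbf c}2\right)\le\|\mathbf c\|_2\|\mathbf w\|_2-\frac{\|\mathbf c\|_2^2}2\le\left[\|\mathbf w\|_2-\frac{\Delta Q}2\right]\Delta Q,$$
because $t\mapsto t\|\mathbf w\|_2-t^2/2$ is increasing on $[0,\|\mathbf w\|_2]$ and $\|\mathbf c\|_2\le\Delta Q\le\|\mathbf w\|_2$.

For the lower bound, let $\mathbf s=\mathbf a+\Delta Q\,\mathbf w/\|\mathbf w\|_2$, which lies in $D$ at distance $\Delta Q$ from $\mathbf a$. Lemma 2.2 and part 1 of Theorem 3.3 give
$$\exp\left(\frac{\|\mathbf w\|_2\,\Delta Q}{\sigma^2}\right)=\frac{p_{\mathbf s}(\mathbf b)}{p_{\mathbf a}(\mathbf b)}\cdot\frac{p_{\mathbf a}(\mathbf a)}{p_{\mathbf s}(\mathbf a)}\le e^{2\epsilon^*(\sigma)}.$$
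Taking logarithms completes the proof.
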